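# The block decomposition of mixtures of secondary structures

Claude

*Autonomous unpublished manuscript*

The problem of splitting a multiple sequence alignment (MSA) into blocks, each governed by its own RNA secondary structure, is studied in a mixture model. Rows are independent, and each is emitted by one of several unknown noncrossing structures on $n$ sites. The emission laws are known, symmetric, nondegenerate and the same at all sites. Every structure has weight at least $\varepsilon$. No separation between the structures is assumed.

It is proved that, over at least four symbols, all structures can be recovered exactly with high probability from $k=\varepsilon^{-O(\ln\ln(1/\varepsilon))}\ln n$ rows, using $O(n^2k^2)$ operations. The rows are then assigned to blocks almost as accurately as if the mixture were known. The number of rows is polynomial in $1/\varepsilon$ for five or more symbols, and for Watson–Crick pairing when the structures have no isolated base pairs.

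Finally, small alphabets are considered, with paired and unpaired sites of equal composition. Three symbols require $\varepsilon^{-\Omega(\ln\ln(1/\varepsilon))}$ rows, and two symbols do not determine the mixture at all.

# 1. Introduction

Barrett, Bura, Huang and Reidys [1] proposed to partition the rows of an MSA by the linkages between its sites. Their stated goal is the most likely partition into blocks, each corresponding to one structure. They introduced the site linkage spectrum and illustrated it on an alignment built from two RNA structures. They left open whether the blocks can be found in general, and noted that their method does not immediately reveal the structures.

In this paper we recover both the blocks and the structures in the following model. Each row chooses a secondary structure at random, and then draws its base pairs and unpaired bases independently from two known laws. This is the site-homogeneous form of the emission rule of covariance models [2]. It includes uniform sampling of the sequences compatible with a structure, with or without $GU$ pairs. It does not account for phylogenetic dependence or folding energies.

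Each structure that occurs is assumed to have weight at least $\varepsilon$, so there may be as many as $1/\varepsilon$ of them. They may differ in a single base pair, contain one another, or pair the same sites in conflicting ways. For the regular emission laws defined in section 2, we obtain the following bounds at constant error probability. A law is *balanced* if paired and unpaired sites have the same composition, as they do for Watson–Crick pairing.

| Symbols | Further assumption | Rows for exact recovery of the structures |
|---|---|---|
| 2 | balanced | no number suffices |
| 3 | balanced, $n\ge\ln(1/\varepsilon)$ | at least $\varepsilon^{-\Omega(\ln\ln(1/\varepsilon))}$ |
| 4 | none | at most $\varepsilon^{-O(\ln\ln(1/\varepsilon))}\ln n$ |
| 4 | balanced, no isolated base pairs | at most $\varepsilon^{-O(1)}\ln n$ |
| 4 | boundedly many hairpins | at most $\varepsilon^{-O(1)}\ln n$ |
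| $\ge5$ | none | at most $\varepsilon^{-O(1)}\ln n$ |

All upper bounds are achieved in time polynomial in the size of the alignment. We do not decide whether the exponent is constant for four symbols without any further assumption.

Structurally heterogeneous RNA families have been treated by covariance models with several given structures [3] and by clustering heuristics [4]. Provable results exist for mixtures whose emission parameters are also unknown, but at a higher price. The method of Anandkumar, Hsu, Huang and Kakade [5] for graphical models assumes rank conditions and more symbols than components, and its running time is exponential in the size of separators. For mixtures of $m$ subcubes, the running time of Chen and Moitra [6] grows as $n^{O(\log m)}$.

The closest earlier work is on noisy population recovery [7,8], where an unknown distribution on binary strings is observed through independent bit flips. Lovett and Zhang [9] introduced a filter that suppresses strings far from a target. De, Saks and Tang [10] combined it with approximate inclusion–exclusion and obtained a polynomial algorithm, which needs a bound on the support size but no minimum weight. Section 4 follows their strategy.

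Those arguments rely on each bit being observed through its own independent channel. Here conflicting base pairs are read from the same sites, and the conclusion itself fails for three symbols or for pseudoknots. The main new tool is a statistic that detects a prescribed set of base pairs without disturbing a filter acting on the rest of the row. It is built from walks on a tree, and its size is controlled by the branching of that tree. Algebraically, it realizes the dual of the Temperley–Lieb diagram basis, see [11,12].

Section 2 sets up the model. Section 3 constructs the statistic, and section 4 uses it to decompose the alignment. Section 5 contains the lower bounds.

## 2. Some basic facts

An *arc* is a pair $(i,j)$ with $1\le i<j\le n$. A *structure* is a set of arcs with distinct ends, no two of which satisfy $i<i'<j<j'$. It is *canonical* if it contains $(i-1,j+1)$ or $(i+1,j-1)$ whenever it contains $(i,j)$. A *hairpin* is an arc enclosing no other arc, and $\mathrm{hp}(S)$ is the number of hairpins of $S$. Any set of pairwise non-nested arcs of $S$ has at most $\mathrm{hp}(S)$ elements.

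Let $\mathcal A$ be an alphabet of size $a$. Fix probability laws $\pi$ on $\mathcal A^2$ and $\rho$ on $\mathcal A$. A structure $S$ emits a row $x\in\mathcal A^n$ with probability
$$P_S(x)=\prod_{(i,j)\in S}\pi(x_i,x_j)\prod_{i\text{ unpaired}}\rho(x_i).$$
An *$\varepsilon$-mixture* is a probability vector $w=(w_S)$ on structures whose nonzero entries are at least $\varepsilon$. The alignment consists of $k$ independent rows with law $P_w=\sum_Sw_SP_S$.

For $u,v\colon\mathcal A\to\mathbb C$ define the bilinear form $\langle u,v\rangle=\sum_{x,x'}\pi(x,x')u(x)v(x')$, and put $\rho(u)=\sum_x\rho(x)u(x)$. Then
$$\mathbb E_S\Big[\prod_iu_i(x_i)\Big]=\prod_{(i,j)\in S}\langle u_i,u_j\rangle\prod_{i\text{ unpaired}}\rho(u_i).\tag{2.1}$$

Suppose the matrix $\pi$ is symmetric and invertible. Then $\rho(\cdot)=\langle\phi,\cdot\rangle$ for a unique real function $\phi$. Such a pair $(\pi,\rho)$ is *balanced* if $\phi=1$, that is, if $\rho$ is the marginal of $\pi$. It is *regular* if it is balanced or $\langle\phi,\phi\rangle\ne1$.

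For RNA take $\rho$ uniform. The uniform law on $AU,UA,GC,CG$ is balanced. The uniform law on these together with $GU,UG$ is regular, because $\phi=\frac32\mathbf 1_{\{G,U\}}$ and $\langle\phi,\phi\rangle=\frac34$.

From now on $(\pi,\rho)$ is regular, and constants may depend on it. The function $\phi-1$ is orthogonal to $1$, and $\langle\phi-1,\phi-1\rangle=\langle\phi,\phi\rangle-1$. Hence there is a real orthogonal basis $1,\chi_1,\dots,\chi_{a-1}$ with $\phi\in\operatorname{span}(1,\chi_1)$. Scale it so that $|\chi_c|\le1$ and all $\langle\chi_c,\chi_c\rangle$ have the same absolute value. Put $\gamma=\langle\chi_1,\chi_1\rangle\neq0$. In the balanced case with $a\ge4$, two of these numbers have the same sign, and we order the basis so that also $\langle\chi_2,\chi_2\rangle=\gamma$.

The complex functions $e_c=\chi_c/\sqrt{\langle\chi_c,\chi_c\rangle}$ satisfy
$$\langle e_c,e_{c'}\rangle=\mathbf 1[c=c'],\qquad\langle e_c,1\rangle=0,\qquad\rho(e_c)=0\ \text{ for }c\ge2.\tag{2.2}$$
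In the balanced case $\rho(e_1)=0$ as well.

Pairs of columns reveal which arcs occur, but not which arcs occur together.

**Proposition 2.1.** *(a) If $a\ge3$, then $\mathbb E_S[e_2(x_i)e_2(x_j)]=\mathbf 1[(i,j)\in S]$ for all $i<j$.*

*(b) If $n\ge4r$, there are two $2^{1-r}$-mixtures of canonical structures, with disjoint supports, under which any $r-1$ columns have the same joint law.*

*Proof.* Assertion (a) follows from eqs. (2.1) and (2.2). For (b), place $r$ stacks of two arcs side by side. Mix uniformly the unions of an even number of stacks, and likewise those of an odd number. The difference of the two laws is a tensor product with one factor of total mass zero for each stack. Any $r-1$ columns miss some stack, so their marginal vanishes. $\square$

The *shadow* of a row $x$ is a random $y\in\{\pm1\}^n$ whose entries, given $x$, are independent with means $\chi_1(x_i)$. Let $Q_S$ be its law under $P_S$. It is a product over the arcs and unpaired sites of $S$. An arc has law
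$$q(y,y')=(1+\gamma yy')/4,$$
so paired sites have mean $0$. Unpaired sites have mean $\beta=\rho(\chi_1)$.

## 3. The probe

A *statistic* is a possibly randomized function of one row. A *filter* is a function $\Lambda\colon\{\pm1\}^n\to[0,1]$, and its *response* is $g(S)=\mathbb E_{Q_S}[\Lambda]$. A *probe* for a structure $F$ is a statistic $\Psi$ with
$$\mathbb E_S[\Psi]=\mathbf 1[F\subseteq S]\,g(S)\tag{3.1}$$
for all structures $S$. For $F=\varnothing$, applying $\Lambda$ to the shadow gives a probe.

**Theorem 3.1.** *Let $a\ge4$. There is a constant $C$ such that the following holds for every filter and every structure $F$ with $r\ge1$ arcs.*

*(a) There is a probe with $|\Psi|\le(C\,\mathrm{hp}(F))^r$.*

*(b) If $a\ge5$, there is a probe with $|\Psi|\le C^r$.*

*(c) If $a=4$ and $(\pi,\rho)$ is balanced, there is a statistic with $|\Psi|\le C^r$ that satisfies eq. (3.1) for all canonical $S$.*

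*Each can be evaluated with $C^rn$ operations and $C^r$ calls to $\Lambda$.*

Two lemmas are needed. For the first, consider a rooted tree in which vertices of even depth have $d_0\ge1$ children and vertices of odd depth have $d_1\ge1$ children. Its edges are labelled so that edges sharing a vertex have different labels. We consider walks $\mathbf v=(v_0,\dots,v_{2r})$ from a fixed vertex $v_0$ of depth $2r$, and write $c_l$ for the label of step $l$.

Let $\mathcal M_r$ be the set of noncrossing perfect matchings of $\{1,\dots,2r\}$. A walk *respects* a matching if $c_i=c_j$ for each of its arcs $(i,j)$. Two consecutive steps with equal labels retrace one edge. Removing innermost arcs one at a time therefore shows:

**(R)** If a walk respects a noncrossing perfect matching of the steps $i,\dots,j$, then $v_{i-1}=v_j$.

**Lemma 3.1.** *For every $F\in\mathcal M_r$ there is a signed measure $\mu$ on walks such that*
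$$\mu\{\mathbf v\text{ respects }M\}=\mathbf 1[M=F]\qquad\text{for all }M\in\mathcal M_r.$$
*It satisfies $\|\mu\|_1\le(4\,\mathrm{hp}(F))^r$. If $d_0d_1\ge2$, then also $\|\mu\|_1\le16^r$.*

*Proof.* Let $V$ be the real vector space whose basis consists of the words with $r$ letters $\mathsf U$ and $r$ letters $\mathsf D$. Such a word $u$ defines a law $\mu_u$ on walks: $\mathsf U$ moves to a uniformly chosen child, and $\mathsf D$ moves to the parent. Put $\tau_i=1/d_{i\bmod2}$.

Let $N$ be a noncrossing partial matching, and let $u$ be a word on its unmatched points with equally many letters of each kind. Define $[N;u]\in V$ by placing $\mathsf{UD}+\tau_i\mathsf{DU}$ on each arc $(i,j)$ of $N$, placing $u$ on the remaining points, and expanding. For $M\in\mathcal M_r$ write simply $[M]$.

*Claim 1.* The coefficient of $u$ in $[M]$ is $\mu_u\{\mathbf v\text{ respects }M\}$.

Reveal the steps in order. Let $(i,j)\in M$, and suppose all arcs ending before $j$ are respected. By (R), $v_{j-1}=v_i$. So $c_j=c_i$ exactly when step $j$ leads to $v_{i-1}$. This has conditional probability $1$ if $u_iu_j=\mathsf{UD}$, probability $\tau_i$ if $u_iu_j=\mathsf{DU}$, and probability $0$ otherwise. Multiplying over the arcs proves the claim.

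Now consider the vectors $[M]$, together with the vectors $[N;\mathsf Du']$ in which $N$ perfectly matches an initial segment, possibly empty. Order words lexicographically with $\mathsf U$ before $\mathsf D$. The first word of each of these vectors has $\mathsf{UD}$ on every arc, and has coefficient one.

Every word arises in this way exactly once. Indeed, it is either a Dyck word, or it has a unique Dyck prefix followed by $\mathsf D$. So these vectors form a basis of $V$. Let $\lambda$ be the coordinate functional of $[F]$, and set
$$\mu=\sum_u\lambda(u)\mu_u.$$
By Claim 1, $\mu$ has the required values. There are at most $4^r$ words, so it remains to bound $\lambda$.

*Claim 2.* We have $|\lambda(u)|\le\mathrm{hp}(F)^r$. If $d_0d_1\ge2$, then $|\lambda(u)|\le4^r$.

We evaluate $\lambda$ recursively on vectors $[N;u]$ in which no arc encloses an unmatched point, starting from $N=\varnothing$. If $u$ begins with $\mathsf D$, expand the arcs to the right of that letter. This gives basis vectors of the second kind, so $\lambda([N;u])=0$.

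Otherwise a nonempty $u$ begins with $\mathsf U^b\mathsf D$, on points $p_1<\dots<p_{b+1}$. Let $X_l$ be the vector obtained by moving this $\mathsf D$ to $p_l$ and putting $\mathsf U$ on the other $b$ points. Then
$$Y_l=X_{l+1}+\tau_{p_l}X_l$$
is a vector of the kind under consideration, with the additional arc $(p_l,p_{l+1})$. Since $\lambda(X_1)=0$ and $X_{b+1}=[N;u]$,
$$\lambda([N;u])=\sum_{l=1}^b(-1)^{b-l}\,\tau_{p_{l+1}}\cdots\tau_{p_b}\,\lambda(Y_l).\tag{3.2}$$

The recursion ends after $r$ rounds. A branch contributes only if it creates exactly the arcs of $F$, and it always creates inner arcs before outer ones. In each round the eligible arcs of $F$ are pairwise non-nested. Hence at most $\mathrm{hp}(F)^r$ branches contribute, each with a coefficient of absolute value at most one.

Consecutive unmatched points have opposite parity, because the points between them are perfectly matched. If $d_0d_1\ge2$, the absolute values of the coefficients in eq. (3.2) therefore sum to at most $\sum_{s\ge0}2^{-\lfloor s/2\rfloor}=4$. This gives the bound $4^r$ and completes the proof. $\square$

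For constant $\tau$, the inverse of this change of basis is described by Dyck tilings in [13,14]. Below we also need alternating values of $\tau$.

The second lemma concerns canonical structures. An arc $(i,j)$ is *flanked* by a set of arcs $G$ if $G$ contains $(i-1,j+1)$ and $(i+1,j-1)$. Suppose that this holds and that $G\subseteq S$. Then $i$ and $j$ are either paired with each other or both unpaired in $S$, and $S\cup\{(i,j)\}$ is a structure.

A *pattern* is a triple $(G,H,J)$ of disjoint sets of arcs with three properties:

- $G\cup H\cup J$ is a structure.
- Every arc of $H\cup J$ is flanked by $G$.
- If $t_1<t_2<\cdots$ are the ends of the arcs of $G$ and $l$ is odd, then every site strictly between $t_l$ and $t_{l+1}$ is an end of an arc of $J$.

**Lemma 3.2.** *For every structure $F$ with $r$ arcs there are at most $9^r$ signed patterns, each with at most $5r$ arcs, such that*
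$$\mathbf 1[F\subseteq S]\,g(S)=\sum\pm\,\mathbf 1[G\cup H\subseteq S]\,g(S\cup J)\tag{3.3}$$
*for all canonical $S$. A term whose indicator vanishes is read as zero.*

*Proof.* On a diagonal $i+j=\text{const}$, number the arcs consecutively from the outside inwards. Let $s_l$ indicate that arc $l$ belongs to $S$, with $s_l=0$ for nonexistent arcs. Since $S$ is canonical, any consecutive indices satisfy
$$s_1=s_0s_1+s_1s_2-s_0s_1s_2,\tag{3.4}$$
$$s_1s_2s_3=s_1s_3-s_0s_1s_3s_4+s_0s_1s_2s_3s_4.\tag{3.5}$$
The second identity says that if $s_1=s_3=1$ and $s_2=0$, then $s_0=s_4=1$.

Apply eq. (3.4) to each arc of $F$. This writes $\mathbf 1[F\subseteq S]$ as a signed sum of at most $3^r$ indicators $\mathbf 1[F'\subseteq S]$, where $F'$ is canonical and has at most $3r$ arcs. Here and below we discard monomials whose arcs do not form a structure.

Fix $F'$ and process its maximal stacks along each diagonal in order. Arcs are put into $G$ in *couples*.

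- A stack of even length is split into adjacent couples.
- In a stack of odd length at least five, the third arc goes into $H$ and the others form adjacent couples.
- Consider a stack of three arcs $1,2,3$. If arc $0$ was put into $G$ while treating the preceding stack, put arc $1$ into $H$ and couple $\{2,3\}$.
- For any other stack of three arcs, branch according to eq. (3.5). In the first term couple $\{1,3\}$ and put arc $2$ into $J$. In the other two terms couple $\{0,1\}$ and $\{3,4\}$. Put arc $2$ into $J$ in the second term and into $H$ in the third.

This gives at most $3^r$ terms and adds at most $2r$ arcs. In each surviving term, $G\cup H$ is a structure and $H\cup J$ is flanked by $G$. Hence $G\cup H\cup J$ is a structure.

The two left ends of a couple are adjacent, or are separated by one end of an arc of $J$. The same holds for its two right ends. These pairs of sites partition the ends of $G$, so they are $\{t_1,t_2\},\{t_3,t_4\},\dots$. Thus each term is a pattern.

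By construction $\sum\pm\mathbf 1[G\cup H\subseteq S]=\mathbf 1[F'\subseteq S]$, and $J\subseteq F'\subseteq G\cup H\cup J$. So every nonzero term has $S\cup J=S\cup F'$. Factoring out $g(S\cup F')$ proves eq. (3.3) for $F'$, and summing over $F'$ proves it for $F$. $\square$

With both lemmas available, we turn to Theorem 3.1.

*Proof.* For (a) and (b), let $T=\{t_1<\dots<t_{2r}\}$ be the set of ends of $F$. We identify noncrossing perfect matchings of $T$ with $\mathcal M_r$. Use the tree with $d_0=d_1=a-3$ and labels $2,\dots,a-1$.

Given a row $x$, draw $y$ outside $T$ as its shadow. On each arc of $F$, draw $y$ afresh with law $q$. Set
$$\Psi_{\mathbf v}=\Lambda(y)\prod_le_{c_l}(x_{t_l}),\qquad\Psi=\sum_{\mathbf v}\mu(\mathbf v)\Psi_{\mathbf v}.$$

Fix the values $y_j$ for $j\notin T$. Apply eq. (2.1) with $u_{t_l}=e_{c_l}$, and with $u_j=(1+y_j\chi_1)/2$ outside $T$. By eq. (2.2), the product vanishes if a site of $T$ is unpaired or is paired outside $T$. Otherwise $S$ induces some $M\in\mathcal M_r$ on $T$, and the product equals
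$$\mathbf 1[\mathbf v\text{ respects }M]\;Q_S\big((y_j)_{j\notin T}\big).$$
Summing against $\mu$ replaces the indicator by $\mathbf 1[M=F]$. When $M=F$, the fresh entries complete $y$ to a sample of $Q_S$. This proves eq. (3.1). Lemma 3.1 gives both bounds, since $d_0d_1\ge4$ for $a\ge5$.

For $a=4$ that tree is a path. To prove (c), we make it branch by letting the function from which the shadow is drawn vary along the walk. By Lemma 3.2, it suffices to realize one term of eq. (3.3).

Use the tree with $d_0=1$, $d_1=2$ and labels $1,2,3$, assigned as follows. The edge at the root has label $3$. An odd vertex gives its two child edges the two labels not on its parent edge. An even vertex gives its child edge label $1$ if its parent edge has label $3$, and label $3$ otherwise. Every even vertex other than the root then misses exactly one of the labels $1,2$. We call the missing label its *colour*. The walks of Lemma 3.1 never reach the root.

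Let $T=\{t_1<t_2<\cdots\}$ now be the set of ends of $G$, and let $\mu$ be the measure for $G$. Let $O$ be the set of sites not covered by $G\cup H\cup J$. For $j\notin T$, put $v(j)=v_l$, where $l$ is the number of sites of $T$ before $j$. If $l$ is even, let $c(j)$ be the colour of $v(j)$. By the definition of a pattern, $c(j)$ is defined on $O$ and at the ends of $H$.

For $j\in O$, draw $y_j$ with mean $\chi_{c(j)}(x_j)$. On each arc of $G\cup H\cup J$, draw $y$ afresh with law $q$. Define $\Psi$ as before, with
$$\Psi_{\mathbf v}=\Lambda(y)\prod_le_{c_l}(x_{t_l})\prod_{j\text{ end of }H}e_{c(j)}(x_j).$$

Fix $(y_j)_{j\in O}$ and apply eq. (2.1). Outside $T$, the function $u_j$ equals $(1+y_j\chi_{c(j)})/2$ on $O$, equals $e_{c(j)}$ at the ends of $H$, and equals $1$ at the ends of $J$. Thus
$$u_j=\alpha_j+\alpha_j'\chi_{c(j)},$$
where $\alpha_j,\alpha_j'$ do not depend on the walk, and $\alpha_j'=0$ if $v(j)$ is odd.

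*Claim.* The product in eq. (2.1) vanishes unless $S$ induces a perfect matching $M$ on $T$ that the walk respects. In that case it equals the product of the factors outside $T$, computed with every $c(j)$ replaced by $1$.

Suppose the product is nonzero. Then every site of $T$ is paired, and arcs within $T$ join equal labels. If some arc joins a site $t_l$ to a site $j\notin T$, choose a shortest one. The sites of $T$ that it encloses are matched among themselves. By (R), $v(j)\in\{v_{l-1},v_l\}$, so $c_l$ labels an edge at $v(j)$. Either $u_j$ is constant or $c_l\ne c(j)$. In both cases $\langle e_{c_l},u_j\rangle=0$, a contradiction. This proves the first assertion.

Now suppose the walk respects the induced matching $M$. The arcs within $T$ contribute $1$. For an arc $(i,j)$ outside $T$, (R) gives $v(i)=v(j)$. This arc therefore contributes $\alpha_i\alpha_j+\gamma\alpha_i'\alpha_j'$, whichever colour occurs. An unpaired site $j$ contributes $\alpha_j$, because the law is balanced. The claim follows.

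Summing against $\mu$ leaves only the case $G\subseteq S$. By flanking, an arc of $H$ then contributes $1$ if it belongs to $S$ and $0$ otherwise. An arc of $J$ contributes $1$ in either case. The sites of $O$ contribute $Q_S((y_j)_{j\in O})$, and the fresh entries complete this to $Q_{S\cup J}$. Hence
$$\mathbb E_S[\Psi]=\mathbf 1[G\cup H\subseteq S]\,g(S\cup J).$$
Since $d_0d_1=2$, Lemmas 3.1 and 3.2 give the bound $C^r$.

In all three cases there are at most $C^r$ walks, and $\lambda$ is found from a triangular system of size at most $C^r$. This gives the stated cost. $\square$

## 4. The block decomposition

We can now state the main result.

**Theorem 4.1.** *Let $(\pi,\rho)$ be regular and known, with $a\ge4$. There are a constant $C$ and a randomized algorithm with the following property. Let $n\ge2$, $0<\varepsilon\le1/16$ and $0<\delta\le1/2$, and let $w$ be any $\varepsilon$-mixture. Given $\varepsilon$, $\delta$ and*
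$$k=\big\lceil\varepsilon^{-CL}\ln(n/\delta)\big\rceil,\qquad L=\ln\ln(1/\varepsilon),$$
*independent rows of law $P_w$, the algorithm performs $O(n^2k^2)$ arithmetic operations. With probability at least $1-\delta$, it returns exactly the structures with $w_S>0$, together with estimates satisfying $|\hat w_S-w_S|\le\varepsilon^2/4$.*

*One may take $L=1$ if any of the following is known to hold:*

*(A) $a\ge5$;*

*(B) $(\pi,\rho)$ is balanced and all structures of the mixture are canonical;*

*(C) all structures of the mixture have at most $h$ hairpins, in which case $C$ also depends on $h$.*

As in [7], the structures are grown from left to right. Let $S^t$ be the set of arcs of $S$ whose left end is at most $t$. The main step is to isolate one value of $S^t$ among a list of candidates. A filter removes the distant candidates, and a polynomial removes the nearby ones. The polynomial is a standard one [15,16], and we include its construction.

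**Lemma 4.1.** *For every $\theta\in(0,1)$ there is $\kappa'>0$ such that, for all large integers $R$, some real polynomial $p$ of degree at most $\theta R$ satisfies $p(0)=1$ and $|p(j)|\le e^{-\kappa'R}$ for $j=1,\dots,R$.*

*Proof.* Fix $0<\sigma<\theta/2$, and put $s=\lceil\sigma R\rceil$ and $d=\lfloor\theta R/2\rfloor$. With $\mathrm{Ch}_d$ the Chebyshev polynomial, let
$$p(z)=\prod_{l=1}^s\Big(1-\frac zl\Big)\cdot\frac{\mathrm{Ch}_d\big((R-z)/(R-s)\big)}{\mathrm{Ch}_d\big(R/(R-s)\big)}.$$
This vanishes at $1,\dots,s$. For $s<j\le R$, the product has absolute value $\binom{j-1}s\le(eR/s)^s$. The numerator is at most one in absolute value, and the denominator is at least $\frac12(1+\sqrt{2\sigma})^d$. Therefore
$$R^{-1}\ln|p(j)|\le\sigma\ln(e/\sigma)-\tfrac\theta2\ln(1+\sqrt{2\sigma})+o(1).$$
For small $\sigma$, the right side tends to a negative constant. $\square$

Call a structure *admissible* if it meets the restriction in (B) or (C), when that case is being used. Otherwise all structures are admissible.

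**Lemma 4.2.** *Let $\mathcal C$ be a set of at most $2\varepsilon^{-2}$ structures, all of whose arcs have left end at most $t$. For every $A\in\mathcal C$ there is a real statistic $\Phi$ with $|\Phi|\le\varepsilon^{-O(L)}$ such that*
$$\big|\,\mathbb E_S[\Phi]-\mathbf 1[S^t=A]\,\big|\le\varepsilon^2/8$$
*for all admissible $S$ with $S^t\in\mathcal C$. It can be constructed and evaluated with $n\varepsilon^{-O(1)}$ operations.*

*Proof.* Put $N=|\mathcal C|$ and $R=\lceil C_0\ln(1/\varepsilon)\rceil$, with $C_0$ to be chosen last. Call $B\in\mathcal C$ *near* if $|A\triangle B|\le R$, and *far* otherwise. Let $\kappa=\gamma^2/512$.

*Claim 1.* There is a filter whose response satisfies $g(S)\ge1-2Ne^{-\kappa R}$ if $S^t=A$, and $g(S)\le2e^{-\kappa R}$ if $S^t$ is far.

For a far $B$, write $\{A,B\}=\{B_0,B_1\}$ so that $D=B_1\setminus B_0$ has $\ell>R/2$ arcs. Put $\beta_i=0$ if $i$ is paired in $B_0$, and $\beta_i=\beta$ otherwise. Define
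$$Z_B(y)=\frac1{\gamma\ell}\sum_{(i,j)\in D}(y_i-\beta_i)\,y_j.$$

If $S^t=B_1$, each summand has mean $\gamma$, so $Z_B$ has mean $1$. If $S^t=B_0$, no arc of $D$ belongs to $S$, so $y_i$ and $y_j$ are independent. Moreover, a site $i\le t$ is paired in $S$ exactly when it is paired in $S^t$. Thus $y_i$ has mean $\beta_i$, and $Z_B$ has mean $0$.

We use McDiarmid's inequality [17]: if changing the $l$th of several independent variables changes $Z$ by at most $b_l$, then
$$\Pr(|Z-\mathbb EZ|\ge z)\le2\exp\Big(-2z^2\Big/\sum_lb_l^2\Big).$$
Under $Q_S$, the arcs and unpaired sites of $S$ carry independent variables. At most $2\ell$ of them affect $Z_B$. Each affects at most two summands, and so changes $Z_B$ by at most $8/(|\gamma|\ell)$. A deviation of at least $1/2$ therefore has probability at most $2e^{-\gamma^2\ell/256}\le2e^{-\kappa R}$.

Let $\Lambda(y)=1$ if, for every far $B$, the value $Z_B(y)$ is at distance less than $1/2$ from its mean in the case $S^t=A$. Let $\Lambda(y)=0$ otherwise. A union bound gives Claim 1.

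*Claim 2.* There is a function $f(S)=\sum_Ff_F\mathbf 1[F\subseteq S]$ with $\varepsilon^{-O(1)}$ terms, all having $|F|\le R$, such that
$$\sum_F|f_F|\le Ne^{\kappa R/2}.$$
It equals $1$ if $S^t=A$, and $|f(S)|\le e^{-\kappa'R}$ if $S^t$ is near and different from $A$. Here $\kappa'>0$ is a constant.

Choose $\theta$ with $(4e/\theta)^\theta\le e^{\kappa/2}$, and take $p$ from Lemma 4.1. Write $p(z)=\sum_lp_l\binom zl$. The coefficient $p_l$ is the $l$th forward difference of $p$ at $0$, so $|p_l|\le2^l$.

Let $\mathcal D$ be the family of all sets of at most $\theta R$ arcs that are contained in $A\triangle B$ for some near $B$. Then $|\mathcal D|\le N(e/\theta)^{\theta R}$. Set
$$f(S)=\sum_{D\in\mathcal D}p_{|D|}\,\mathbf 1[D\subseteq A\triangle S].$$
Only arcs with left end at most $t$ occur here. So if $S^t=B$ is near, then $f(S)=p(|A\triangle B|)$. Finally,
$$\mathbf 1[D\subseteq A\triangle S]=\prod_{b\in D\setminus A}\mathbf 1[b\in S]\prod_{b\in D\cap A}\big(1-\mathbf 1[b\in S]\big)$$
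expands into at most $2^{|D|}$ monomials. Hence $\sum_F|f_F|\le4^{\theta R}|\mathcal D|$, which proves Claim 2.

Discard each $F$ that is not a structure. In case (C), also discard each $F$ with more than $h$ hairpins. This does not change $f$ on admissible structures. For the remaining $F$, take $\Psi_F$ from Theorem 3.1 with the filter of Claim 1, and put
$$\Phi=\operatorname{Re}\sum_Ff_F\Psi_F.$$
Then $\mathbb E_S[\Phi]=f(S)g(S)$. According as $S^t$ equals $A$, is another near candidate, or is far, the error is at most
$$2Ne^{-\kappa R},\qquad e^{-\kappa'R},\qquad2Ne^{-\kappa R/2}.$$
All three are at most $\varepsilon^2/8$ for a sufficiently large constant $C_0$.

Theorem 3.1 gives $|\Psi_F|\le(CR)^R$ in general, and $|\Psi_F|\le e^{O(R)}$ in cases (A), (B) and (C). So $|\Phi|\le\varepsilon^{-O(L)}$. One call to $\Lambda$ costs $O(nN)$ operations, which gives the stated cost. $\square$

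Theorem 4.1 now follows by a sweep over the sites.

*Proof.* First average $\operatorname{Re}[e_2(x_i)e_2(x_j)]$ over the rows, for every $i<j$. Let $E$ be the set of arcs whose average exceeds $\varepsilon/2$.

Put $\mathcal L_0=\{\varnothing\}$. For $t=1,\dots,n$ do the following.

1. Let $\mathcal C_t$ consist of $\mathcal L_{t-1}$ and all structures $A\cup\{(t,j)\}$ with $A\in\mathcal L_{t-1}$ and $(t,j)\in E$. Stop with failure if $|\mathcal C_t|>2\varepsilon^{-2}$.
2. For each $A\in\mathcal C_t$, average the statistic of Lemma 4.2 over the rows, using fresh randomness for each row.
3. Let $\mathcal L_t$ be the set of candidates whose average exceeds $\varepsilon/2$.

Return $\mathcal L_n$ together with its averages.

Suppose every average is within $\varepsilon^2/8$ of its expectation. By Proposition 2.1(a), $E$ is the union of the structures in the mixture. In particular, at most $1/\varepsilon$ of its arcs begin at any one site.

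We show by induction that $\mathcal L_t=\{S^t:w_S>0\}$. If this holds for $t-1$, then $\mathcal C_t$ contains every such $S^t$, and $|\mathcal C_t|\le\varepsilon^{-1}(1+\varepsilon^{-1})\le2\varepsilon^{-2}$. By Lemma 4.2, the average for $A$ is within $\varepsilon^2/4$ of $\sum_{S:S^t=A}w_S$. This sum is either zero or at least $\varepsilon$, so step 3 keeps exactly the right candidates. Since $S^n=S$, the output is correct.

It remains to bound the probability of an inaccurate average. Up to the first such average, the candidate lists are the correct ones, and these depend only on $w$. So it suffices to control a fixed family of at most $n^2+2n\varepsilon^{-2}$ statistics, each bounded by $\varepsilon^{-O(L)}$. By McDiarmid's inequality and a union bound, the stated $k$ suffices when $C$ is large.

The total cost is $n^2k\,\varepsilon^{-O(1)}$. After enlarging $C$, this is $O(n^2k^2)$. $\square$

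The block decomposition is obtained by assigning each row $x$ to a recovered structure $\hat S(x)$ that maximizes $\hat w_SP_S(x)$. A row may be compatible with several structures, so in general no rule is free of errors. The appropriate benchmark is the best rule that knows $w$.

**Corollary 4.1.** *Whenever the algorithm of Theorem 4.1 succeeds, every $x\in\mathcal A^n$ satisfies*
$$w_{\hat S(x)}P_{\hat S(x)}(x)\ge(1-\varepsilon/2)\max_Sw_SP_S(x).$$
*Thus each row is put into a block whose posterior probability is at least $1-\varepsilon/2$ times the largest possible.*

*Proof.* Every ratio $\hat w_S/w_S$ lies between $1-\varepsilon/4$ and $1+\varepsilon/4$, and $(1-\varepsilon/4)/(1+\varepsilon/4)\ge1-\varepsilon/2$. $\square$

## 5. The role of the alphabet

We now show that the dependence on the alphabet is a property of the problem itself.

**Theorem 5.1.** *Let $(\pi,\rho)$ be balanced.*

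*(a) If $a=2$ and $n\ge4$, there are two $\frac13$-mixtures with disjoint supports and the same law.*

*(b) If $a=3$, then $P_w$ determines $w$. However, there is $c>0$ such that, for small $\varepsilon$ and $n\ge\ln(1/\varepsilon)$, any procedure that finds the support of every $\varepsilon$-mixture with probability at least $2/3$ needs*
$$k\ge\varepsilon^{-c\ln\ln(1/\varepsilon)}$$
*rows, regardless of its running time.*

The lower bound comes from resolving crossings, whose factorial growth was studied by Nakamigawa [18]. We prove the estimate that we need. For a perfect matching $M$ of $\{1,\dots,2r\}$, put $\Delta_M=\prod_{(i,j)\in M}(z_j-z_i)$. Let
$$X=\{(i,i+r):1\le i\le r\},\qquad M_0=\{(2i-1,2i):1\le i\le r\}.$$

**Lemma 5.1.** *If $r=3s$, then $\Delta_X=\sum_{M\in\mathcal M_r}b_M\Delta_M$ with integers $b_M$ such that $b_{M_0}\ge s!$.*

*Proof.* For $i<j<l<m$, the identity
$$(z_l-z_i)(z_m-z_j)=(z_j-z_i)(z_m-z_l)+(z_m-z_i)(z_l-z_j)$$
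replaces a matching by two matchings with fewer crossings. So the expansion exists.

Pass to the variables $\xi_l=z_{l+1}-z_l$. The coefficient of $\xi_1\xi_3\cdots\xi_{2r-1}$ in $\Delta_M$ counts the bijections that assign to each arc $(i,j)$ an odd number in $[i,j)$. For $M_0$ there is exactly one.

Any other $M\in\mathcal M_r$ has an arc $(i,j)$ with $i$ even. This arc and those it encloses number $(j-i+1)/2$, while $[i,j)$ contains only $(j-i-1)/2$ odd numbers. So there is no such bijection for $M$. Hence $b_{M_0}$ is the number of such bijections for $X$.

One of them assigns $2i-1$ to $(i,i+r)$. For $s<i\le2s$, the interval $[i,i+r)$ contains all of $2s+1,2s+3,\dots,4s-1$. These $s$ values can therefore be permuted freely among their arcs. $\square$

We use this to prove Theorem 5.1.

*Proof.* Regard $\nu_c=\langle e_c,\cdot\rangle$ as a complex measure on $\mathcal A$. Expanding in the orthonormal basis $1,e_1,\dots,e_{a-1}$ gives
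$$\omega:=\pi-\rho\otimes\rho=\sum_{c=1}^{a-1}\nu_c\otimes\nu_c.$$
For $M\in\mathcal M_r$, let $\omega_M$ be the tensor product with one factor $\omega$ on each arc. Then
$$\omega_M=\sum_{S\subseteq M}(-1)^{|M\setminus S|}P_S.\tag{5.1}$$
We work on the first $2r$ sites and leave all others unpaired.

For $a=2$, both elements of $\mathcal M_2$ give $\omega_M=\nu_1^{\otimes4}$. By eq. (5.1),
$$P_{\{(1,2),(3,4)\}}+P_{\{(1,4)\}}+P_{\{(2,3)\}}=P_{\{(1,4),(2,3)\}}+P_{\{(1,2)\}}+P_{\{(3,4)\}},$$
which proves (a).

Let $a=3$. Apply Lemma 3.1 to the path with labels $1,2$. By eqs. (2.1) and (2.2), the statistic $\sum_{\mathbf v}\mu(\mathbf v)\prod_le_{c_l}(x_{t_l})$ has mean $\mathbf 1[F\subseteq S]$. So $P_w$ determines $\sum_{S\supseteq F}w_S$ for every $F$, and hence determines $w$.

For the lower bound, put $\nu_\pm=(\nu_1\pm\sqrt{-1}\,\nu_2)/\sqrt2$, so that $\omega=\nu_+\otimes\nu_-+\nu_-\otimes\nu_+$. Map multilinear polynomials linearly to measures by sending $\prod_{i\in I}z_i$ to the product measure with factor $(-1)^i\nu_+$ at each $i\in I$ and factor $\nu_-$ elsewhere.

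The two ends of any arc of $M\in\mathcal M_r$ have opposite parity, so $\Delta_M$ is sent to $\pm\omega_M$. The polynomial $\Delta_X$ has $2^r$ monomials, each with coefficient $\pm1$. Its image therefore has $\ell^1$-norm at most $C^r$. With $r=3s$, Lemma 5.1 and eq. (5.1) give real numbers $f_S$ such that
$$\Big\|\sum_Sf_SP_S\Big\|_1\le C^r,\qquad\sum_Sf_S=0,\qquad|f_{M_0}|\ge s!.$$

Let $N\le9^r$ be the number of structures on $2r$ sites, and let $S_1$ maximize $|f_S|$. Define $w$ by giving weight $1/(2N-1)$ to $S_1$ and weight $2/(2N-1)$ to each of the others. Put
$$w'=w-\frac{f}{(2N-1)f_{S_1}}.$$
Then $w'$ is a probability vector with $w'_{S_1}=0$, and all its other entries are at least $1/(2N-1)$. So $w$ and $w'$ have different supports, while
$$\|P_w-P_{w'}\|_1\le C^{3s}/s!.$$

Choose $s$ maximal with $2\cdot9^{3s}\le1/\varepsilon$. Then both vectors are $\varepsilon$-mixtures, $2r\le\ln(1/\varepsilon)\le n$, and $s=\Theta(\ln(1/\varepsilon))$.

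A procedure that succeeds on both forces the laws of the two alignments to have total variation distance at least $1/3$. That distance is at most $kC^{3s}/s!$. Hence $k\ge s!/(3C^{3s})$, and Stirling's formula gives the assertion. $\square$

Finally, the noncrossing condition cannot be dropped from Theorem 4.1, for any alphabet. For a permutation $\sigma$ of $\{1,\dots,a+1\}$, let $S_\sigma$ pair each site $i\le a+1$ with the site $a+1+\sigma(i)$. Then
$$\sum_\sigma\operatorname{sgn}(\sigma)P_{S_\sigma}(x)=\det\big[\pi(x_i,x_{a+1+j})\big]_{i,j=1}^{a+1}=0,$$
because two of the symbols $x_1,\dots,x_{a+1}$ coincide. For RNA, the even and the odd permutations give two disjoint families of sixty pairings on ten sites whose uniform mixtures have the same law.
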